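# Integrated Beta beyond the Rate $m^{-1/4}$: Minimax Estimation under Small Residual Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the integrated beta can be estimated from $m$ noisy high-frequency prices, as a function of the risk that the factor leaves unexplained. We consider a one-factor regression with bounded coefficients, an Itô beta, non-degenerate stochastic volatility, finitely many price jumps, and serially dependent microstructure noise. If the residual volatility is at most $Q$ and the irregular part of the residual drift is at most $A$, we show that the minimax rate is $(Q+A)^{1/2}m^{-1/4}+m^{-1/3}$. The usual rate $m^{-1/4}$ can therefore be beaten for nearly spanned assets, but a merely bounded drift restores it even when there is no residual volatility. The time average of a recursive hedge ratio attains the rate. It adapts to an unknown $Q$ when the residual volatility has exact order $Q$ and $A=O(Q)$. Finally, we find the exact asymptotic minimax risk at the rate $m^{-1/3}$ when the factor is a noise-free Gaussian martingale independent of the beta and the residual is small. The constant is a negative moment of the self-intersection local time of Brownian motion, and an explicit estimator attains it.

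## 1 Introduction

The beta of an asset measures its exposure to a factor and gives the position in the factor that hedges it. Because this exposure moves over time, the high-frequency literature studies its daily average, the integrated beta. Barndorff-Nielsen and Shephard (2004) developed realized regressions, and Mykland and Zhang (2009), Jacod and Rosenbaum (2013), and Aït-Sahalia et al. (2020) treated time-varying betas without microstructure noise. With noise, Chen (2018) obtained the rate $m^{-1/4}$ for smooth functionals of the spot covariance matrix, where $m$ is the number of observations. Kim et al. (2022) obtained this rate for the integrated beta under dependent noise; see also Oh et al. (2024). The rate $m^{-1/4}$ is regarded as optimal because it is optimal for variances and non-singular covariance matrices (Gloter and Jacod, 2001; Reiß, 2011; Bibinger et al., 2014).

However, hedging is most effective when the covariance matrix is nearly singular. Examples include a fund and the futures on its index, or a derivative and its underlying asset. Theorem 1 of Kim et al. (2022) suggests that this case is different. Its asymptotic variance has three terms, proportional to $C_k$, $C_k^{-1}$, and $C_k^{-3}$, where $C_k$ scales the pre-averaging window. The first term is also proportional to the residual variance. Without residual variance, the limit can be made arbitrarily small by enlarging $C_k$. The existing theory thus identifies neither the best rate nor an efficiency bound for a well-hedged asset.

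In this paper, we answer both questions. First, under the boundedness and mixing conditions of Section 2, we show that the minimax rate is
$$
(Q+A)^{1/2}m^{-1/4}+m^{-1/3}, \tag{1.1}
$$
where $Q$ bounds the residual volatility and $A$ bounds the irregular part of the residual drift. Both prices may be noisy, so the beta can be estimated faster than the variance of either price. The second term is the cost of the motion of the beta, and it dominates when $Q+A$ is below $m^{-1/6}$. The drift, which is usually negligible at high frequency, enters (1.1) in the same way as the volatility.

Second, we attain (1.1) by averaging a recursively updated hedge ratio. This estimator needs no spot volatility estimates, noise autocovariances, or de-biasing term. Its block length can be selected from the data without loss of rate, provided that the residual volatility has exact order $Q$ and $A=O(Q)$.

Third, we obtain the exact constant in the regime $m^{-1/3}$. Here we assume that the factor is a noise-free Gaussian martingale with continuous volatility $\sigma_t$, that the beta and the residual are independent of it, and that the residual is polynomially smaller than $m^{-1/6}$. If the volatility of the beta is at most $\bar\nu$ and the long-run noise variance is at most $\eta^2$, the minimax mean squared error is asymptotic to
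$$
2\,\Gamma(5/3)\,\mathbb E[\Lambda^{-2/3}]\;\bar\nu^{2/3}\eta^{4/3}\int_0^1\sigma_t^{-4/3}dt\;\,m^{-2/3},
$$
where $\Lambda$ is the self-intersection local time of a standard Brownian motion on $[0,1]$. The proof uses a discrete Schrödinger equation whose potential is the sequence of factor returns times an imaginary constant. The imaginary part of its solution gives the efficient estimator, and the real part gives the least favorable perturbation of the beta.

The closest work on singular covariance matrices under noise is Reiß and Winkelmann (2026), who find unusually fast detection rates for rank tests. Their problem is to detect residual risk, whereas ours is to estimate the beta. Several of our tools are classical. We use pre-averaging (Jacod et al., 2009), an instrument in the spirit of Scholes and Williams (1977), the recursion of Widrow and Hoff (1960), and averaging of iterates (Polyak and Juditsky, 1992). The link between imaginary Gaussian potentials and self-repelling paths comes from polymer theory (Edwards, 1965; Brydges et al., 2009). To our knowledge, the rate (1.1) and the efficiency bound are new.

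Section 2 describes the model. Section 3 introduces the estimators and states the theorems, and Section 4 concludes. The Appendix gives the proofs.

## 2 Diffusion regression models with small residual risk

We write $\|U\|_p=(\mathbb E|U|^p)^{1/p}$ for random variables and $\|\cdot\|$ for the Euclidean norm. A constant $K\ge2$ is fixed throughout. Unless stated otherwise, $c$, $C$, and $m_0$ are positive constants that depend only on $K$ and may change between occurrences.

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le1},P)$, the log prices of the factor and the asset satisfy
$$
\begin{aligned}
dX_{1,t}&=dX^c_{1,t}+dJ_{1,t}, & dX^c_{1,t}&=\mu_t\,dt+\sigma_t\,dB_t,\\
dX_{2,t}&=\beta_t\,dX^c_{1,t}+dV_t+dJ_{2,t},\qquad & dV_t&=(\gamma_t+\alpha_t)\,dt+q_t\,dW_t,\\
d\beta_t&=\mu_{\beta,t}\,dt+\nu_t\,dZ_t .
\end{aligned}\tag{2.1}
$$
The coefficients are progressively measurable. The Brownian motions $B$ and $W$ are independent, and the Brownian motion $Z$ may be correlated with both. The residual drift has a regular part $\gamma$ and an irregular part $\alpha$. We observe
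$$
Y_{a,i}=X_{a,t_i}+\epsilon_{a,i},\qquad t_i=i/m,\quad i=0,\dots,m,\quad a=1,2,
$$
and estimate the integrated beta
$$
I\beta=\int_0^1\beta_t\,dt .
$$

**Assumption 1.**

(a) The processes $\mu,\gamma,\beta,\mu_\beta,\nu$ are bounded by $K$, and $K^{-1}\le\sigma_t^2\le K$.

(b) For $s<t$, each of $|\mathbb E[\sigma_t^2-\sigma_s^2\mid\mathcal F_s]|$, $\mathbb E[(\sigma_t^2-\sigma_s^2)^2\mid\mathcal F_s]$, and $\mathbb E[(\gamma_t-\gamma_s)^2\mid\mathcal F_s]$ is at most $K(t-s)$.

(c) The process $J=(J_1,J_2)$ is adapted and piecewise constant, and its expected number of jumps is at most $K$.

For a stationary sequence $\chi$, let $\rho_l(\chi)$ be the maximal correlation between square-integrable functions of $(\chi_i)_{i\le0}$ and of $(\chi_i)_{i\ge l}$.

**Assumption 2.** We have $\epsilon_{a,i}=\vartheta_{a,t_i}\chi_{a,i}$, where $\vartheta_a$ is adapted and bounded by $K$. The sequence $\chi_i=(\chi_{1,i},\chi_{2,i})$ is stationary, centered, and independent of $\mathcal F_1$, with $\|\chi_{a,i}\|_8\le K$ and $\rho_l(\chi)\le Kl^{-2}$.

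**Definition 1.** For $Q,A\in[0,K]$, the class $\mathcal P(Q,A)$ consists of all models that satisfy Assumptions 1 and 2 together with $|q_t|\le Q$ and $|\alpha_t|\le A$.

*Remark 1.* This is the framework of Kim et al. (2022), with uniform bounds in place of local bounds. The noise has the form used there and in Jacod et al. (2019). Jump sizes are arbitrary, so a separate jump beta is covered. The volatility may jump and may have leverage. The bounds $Q$ and $A$ may depend on $m$.

*Remark 2.* The decomposition of the drift has an economic basis. Suppose that both assets are traded, that prices are continuous, and that the interest rate $r$ is constant. If $\theta_t$ is the market price of the risk $W$, absence of arbitrage gives
$$
\gamma_t=(1-\beta_t)r+\tfrac12\beta_t(1-\beta_t)\sigma_t^2,\qquad \alpha_t=\theta_tq_t-\tfrac12q_t^2 .
$$
Then $\gamma$ inherits the regularity of $\beta$ and $\sigma^2$, and a bounded price of risk gives $A=O(Q)$.

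## 3 Statistical inferences

### 3.1 Non-parametric estimation: Averaged recursive beta

Consider a hedged return that is pre-averaged over a period of length $h$. The noise contributes a variance of order $(mh)^{-1}$, the residual contributes $Q^2h$, and the motion of the beta contributes $h^2$. We construct an estimator whose squared error has the order of this sum, plus $A^2h$ for the drift.

Choose an integer $k$ with $\sqrt m/2\le k\le m^{2/3}$, and put $h=8k/m$ and $N=\lfloor1/h\rfloor$. Block $j$ consists of the indices $8k(j-1)+1,\dots,8kj$. We divide it into eight consecutive groups of $k$ indices and let $\bar Y^{(l)}_{a,j}$ be the average of $Y_a$ over group $l$. Define
$$
z_j=\frac{\bar Y^{(8)}_{1,j}-\bar Y^{(2)}_{1,j}}{\sqrt h},\qquad
x_j=\frac{4(\bar Y^{(6)}_{1,j}-\bar Y^{(4)}_{1,j})}{\sqrt h},\qquad
y_j=\frac{4(\bar Y^{(6)}_{2,j}-\bar Y^{(4)}_{2,j})}{\sqrt h}.
$$
The unused groups separate the noise in $z_j$ from that in $(x_j,y_j)$, so $z_j$ serves as an instrument.

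Let $\Pi$ be the projection onto $[-K-1,K+1]$, and let $\tau=\tau_0m^{1/2}h^{3/2}$, where $\tau_0>0$ is a sufficiently small constant depending only on $K$. Starting from $\widehat\beta_0=0$, we define the averaged recursive beta ($ARB$) estimator by
$$
\widehat\beta_j=\Pi\left\{\widehat\beta_{j-1}+\tau z_j\big(y_j-\widehat\beta_{j-1}x_j\big)\right\},\qquad
ARB(k)=h\sum_{j=1}^N\widehat\beta_{j-1}. \tag{3.1}
$$

**Theorem 1.** *For $m\ge m_0$, $Q,A\in[0,K]$, and $\sqrt m/2\le k\le m^{2/3}$, we have*
$$
\sup_{\mathcal P(Q,A)}\mathbb E\,|ARB(k)-I\beta|\le\frac C{\sqrt k}\left\{1+\frac{(Q+A)^2k^2}{m}\right\}.
$$

The recursion removes the bias of a local ratio estimator automatically. Its expected increment is nearly proportional to its current error, so the sum of the errors telescopes up to a martingale and small remainders.

### 3.2 Minimax rate

Let $r_m(S)=S^{1/2}m^{-1/4}+m^{-1/3}$. Below, infima are taken over all measurable functions of the observations.

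**Theorem 2.** *For $m\ge m_0$ and $Q,A\in[0,1]$, we have*
$$
c\,r_m(Q+A)\le\inf_{\widehat I}\sup_{\mathcal P(Q,A)}\mathbb E\,|\widehat I-I\beta|\le C\,r_m(Q+A).
$$
*The upper bound is attained by $ARB(k)$ with $k=\lfloor\min\{\sqrt m/(Q\vee A),\,m^{2/3}\}\rfloor$. The lower bound also holds in probability:*
$$
\inf_{\widehat I}\sup_{\mathcal P(Q,A)}P\left(|\widehat I-I\beta|\ge c\,r_m(Q+A)\right)\ge0.4 .
$$
*It remains true on the subclass with $\sigma\equiv1$, $q\equiv Q$, $\mu=\gamma=0$, no jumps, and i.i.d. standard Gaussian noise.*

*Remark 3.* If $A=O(Q)$, as in Remark 2, the rate improves steadily from $m^{-1/4}$ to $m^{-1/3}$ as $Q$ decreases to $m^{-1/6}$, and then stays there. In contrast, the rate on $\mathcal P(0,1)$ is $m^{-1/4}$. The reason is that an irregular drift can undo the asset's response to the factor after a short delay, while the noise hides the temporary displacement of the price.

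### 3.3 Data-driven block length

To select $k$, we first run (3.1) with $k=\lfloor m^{2/3}\rfloor$. With $h$, $N$, and $\widehat\beta_j$ from this pilot run, let $\bar Y_{a,j}$ be the average of $Y_a$ over the whole block $j$, and put
$$
R_j=\bar Y_{2,j+1}-\bar Y_{2,j}-\widehat\beta_{j-1}(\bar Y_{1,j+1}-\bar Y_{1,j}),\qquad
\widehat Q^2=h+\sum_{j=1}^{N-1}(R_j^2\wedge h).
$$
Let $\widehat k$ be the power of two in $[\sqrt m/2,m^{2/3}]$ that is closest to $\sqrt m/\widehat Q$ on the logarithmic scale. Let $\mathcal P^\circ(Q)$ consist of the models in $\mathcal P(Q,KQ)$ for which $\int_0^1q_t^2dt\ge Q^2/K$ a.s.

**Theorem 3.** *We have*
$$
\lim_{M\to\infty}\ \sup_{m\ge m_0}\ \sup_{0\le Q\le1}\ \sup_{\mathcal P^\circ(Q)}P\left(|ARB(\widehat k)-I\beta|>M\,r_m(Q)\right)=0 .
$$

By the last statement of Theorem 2 with $A=0$, the rate $r_m(Q)$ is optimal on $\mathcal P^\circ(Q)$. Thus, one estimator is rate-optimal on all these classes, including $Q=0$ and $Q=1$.

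### 3.4 Efficient estimation at the rate $m^{-1/3}$

For the exact constant, we replace Assumptions 1 and 2 by the following conditions. Fix a continuous function $\sigma:[0,1]\to(0,\infty)$ and constants $\bar\nu>0$, $\eta\in(0,\sqrt K]$, and $\kappa>1/6$.

**Assumption 3.**

(a) Model (2.1) holds with this function $\sigma$, with $X_{1,0}=0$, $\mu=\gamma=0$, and $J=0$. The factor is observed without noise.

(b) The collection $(\beta,\mu_\beta,\nu,Z,\alpha,q,W)$ is independent of $B$. Moreover, $|\nu_t|\le\bar\nu$, $|q_t|\vee|\alpha_t|\le m^{-\kappa}$, $\mathbb E\mu_{\beta,t}^2\le K$, and $\mathbb E(\mu_{\beta,t}-\mu_{\beta,s})^2\le K|t-s|$.

(c) The noise $\epsilon_2$ is stationary, centered, and independent of $\mathcal F_1$. Its autocovariances satisfy $|r(l)|\le K(1+|l|)^{-2}$ and $\sum_{l\in\mathbb Z}r(l)\le\eta^2$.

We denote this class of models by $\mathcal S$. The beta need not be bounded, and neither the beta nor the noise need be Gaussian.

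#### 3.4.1 Estimation procedure

We arrange the indices $1,\dots,m$ on a cycle and write
$$
\nabla f_j=f_{j+1}-f_j,\qquad \mathbf Lf_j=2f_j-f_{j-1}-f_{j+1},\qquad \Delta_jX=X_{t_j}-X_{t_{j-1}} .
$$
With $\lambda=\bar\nu/(\eta\sqrt m)$ and $\mathrm i=\sqrt{-1}$, let $f=f^R+\mathrm if^I$ solve the cyclic tridiagonal system
$$
\mathbf Lf_j+\mathrm i\lambda(\Delta_jX_1)f_j=1,\qquad j=1,\dots,m. \tag{3.2}
$$
The solution exists and is unique a.s. We give the asset returns the weights $u_j=-\lambda f^I_j/m$.

The two ends of the day need a correction. We regress $Y_2$ on a constant and $X_1$ by least squares over the first $\lceil m^{2/3}\rceil$ observations. Let $\widetilde\beta^{(0)}$ be the slope and $\widetilde Y_0$ the fitted value at time $0$. The same regression over the last $\lceil m^{2/3}\rceil$ observations gives the slope $\widetilde\beta^{(1)}$ and the fitted value $\widetilde Y_m$ at time $1$. With $\widetilde Y_j=Y_{2,j}$ for $0<j<m$, we define
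$$
\widetilde{I\beta}=\sum_{j=1}^mu_j(\widetilde Y_j-\widetilde Y_{j-1})+\frac{f_1^R-f_m^R}{m}\big(\widetilde\beta^{(0)}-\widetilde\beta^{(1)}\big). \tag{3.3}
$$
This estimator uses the ratio $\bar\nu/\eta$, but it does not use $\sigma$.

#### 3.4.2 Asymptotic theory

Let $L(x)$ be the occupation density of a standard Brownian motion on $[0,1]$, and put
$$
\Lambda=\int_{\mathbb R}L(x)^2dx,\qquad c_*=2\,\Gamma(5/3)\,\mathbb E[\Lambda^{-2/3}].
$$

**Theorem 4.** *We have $0<c_*<\infty$ and*
$$
\lim_{m\to\infty}m^{2/3}\inf_{\widehat I}\sup_{\mathcal S}\mathbb E(\widehat I-I\beta)^2
=\lim_{m\to\infty}m^{2/3}\sup_{\mathcal S}\mathbb E(\widetilde{I\beta}-I\beta)^2
=c_*\,\bar\nu^{2/3}\eta^{4/3}\int_0^1\sigma_t^{-4/3}dt .
$$

*Remark 4.* Unlike the efficiency bounds at the rate $m^{-1/4}$, this bound involves the volatility of the beta. Treating the beta as locally constant therefore no longer gives the right bound. The constant $c_*$ is the time integral of the partition function of the one-dimensional Edwards polymer, a model studied by van der Hofstad et al. (1997).

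## 4 Conclusion

This paper gives the minimax rate for the integrated beta at every level of residual risk, under bounded coefficients and dependent noise. For nearly spanned assets with a regular drift, the motion of the beta limits the rate to $m^{-1/3}$. For a noise-free Gaussian factor independent of the beta, we also obtain the exact minimax constant and an estimator that attains it.

We have not determined the constant when the factor is noisy, when the beta has leverage, or when $Q$ is of order exactly $m^{-1/6}$. Confidence intervals that are valid uniformly in $Q$ also remain to be developed.

## Appendix

### A.1 Proof of Theorem 1

Put
$$
s^2=Q^2+A^2+(mh^2)^{-1},\qquad \varrho=h/\tau+\tau s^2 .
$$
The range of $k$ gives $h\le Cs^2\le C$ and $\tau\le23\tau_0\le1$. Hence
$$
h\le\varrho,\qquad m^{-1}\le\sqrt h\,s\le\varrho. \tag{A.1}
$$
Since $\varrho\le Ck^{-1/2}\{1+(Q+A)^2k^2/m\}$, it suffices to bound the risk by $C\varrho$.

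In this subsection, $x_j,y_j,z_j$ are computed with $J$ removed from the prices, while $\widehat\beta_j$ remains the actual recursion. These statistics equal the actual ones outside the event $\Omega_j$ that $J$ jumps in $((j-1)h,jh]$, and $\sum_jP(\Omega_j)\le K$. Let $\mathcal G_j=\sigma(\chi_i:i\le8kj)$, and let $\mathbb E_j$ denote expectation given $\mathcal F_{jh}\vee\mathcal G_j$. Define
$$
e_j=\beta_{jh}-\widehat\beta_j,\qquad v_j=y_j-\beta_{(j-1)h}x_j,\qquad \xi_j=z_j(v_j+e_{j-1}x_j).
$$
Then $|e_j|\le2K+1$, and $\widehat\beta_j=\Pi(\widehat\beta_{j-1}+\tau\xi_j)$ outside $\Omega_j$.

**Lemma 1.** *With constants that do not depend on $\tau_0$, we have*

(a) $\mathbb E_{j-1}\xi_j=\sigma^2_{(j-1)h}e_{j-1}+b_j$, *where* $\|b_j\|_2\le C\sqrt h\,(s+\|e_{j-1}\|_2)$;

(b) $\mathbb E\xi_j^2\le C(s^2+\mathbb Ee_{j-1}^2)$ *and* $\mathbb E[e_{j-1}^2|\xi_j|]\le C(\mathbb Ee_{j-1}^2+m^{-1})$.

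**Proof of Lemma 1.** Put $a=(j-1)h$ and drop the index $j$. The parts of $z,x,v$ that contain no noise are
$$
z^\circ=\frac1{\sqrt h}\int G\,dX_1^c,\qquad x^\circ=\frac4{\sqrt h}\int g\,dX_1^c,\qquad
v^\circ=\frac4{\sqrt h}\int g\,\{(\beta_t-\beta_a)\,dX^c_{1,t}+dV_t\}.
$$
Here $g$ and $G$ are deterministic weights in $[0,1]$ supported in the block, $\int g=h/4$, and $G=1$ on the support of $g$. By the Burkholder–Davis–Gundy inequality, the $\mathcal F_a$-conditional $L^8$ norms of $z^\circ$ and $x^\circ$ are at most $C$. That of $v^\circ$ is at most $C(\sqrt h+Q)\le Cs$.

Itô's isometry and Assumption 1(b) give
$$
\big|\mathbb E[z^\circ x^\circ\mid\mathcal F_a]-\sigma_a^2\big|\le C\sqrt h. \tag{A.2}
$$
For $\mathbb E[z^\circ v^\circ\mid\mathcal F_a]$, there are three contributions.

- The two martingale parts give $4h^{-1}\int g\,\mathbb E[(\beta_t-\beta_a)\sigma_t^2\mid\mathcal F_a]\,dt$. This is $O(h)$, as we see by writing $\sigma_t^2=\sigma_a^2+(\sigma_t^2-\sigma_a^2)$.
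- The drift of $z^\circ$ is $O(\sqrt h)$, so its product with $v^\circ$ gives $O(\sqrt h\,s)$.
- In the product of the martingale part of $z^\circ$ with the drift of $v^\circ$, we may replace $\gamma_t$ by $\gamma_t-\gamma_a$. The Cauchy–Schwarz inequality then gives $O(h+A\sqrt h)$.

Therefore,
$$
\big|\mathbb E[z^\circ v^\circ\mid\mathcal F_a]\big|\le C\sqrt h\,s. \tag{A.3}
$$

We turn to the noise. By Theorem 1.1 of Shao (1995), a sum of $k$ consecutive centered variables with bounded eighth moments and polynomially decaying $\rho$-mixing coefficients has $L^8$ norm at most $C\sqrt k$. Applied conditionally on $\mathcal F_1$, this bounds the conditional $L^8$ norms of the noise parts of $z,x,v$ by $C(kh)^{-1/2}\le Cs$. In particular, $\mathbb Ez^2v^2\le Cs^2$.

Any two of the groups in use are more than $k$ indices apart, and $\rho_k(\chi)\le C/m$. Thus, $\mathbb E[zx\mid\mathcal F_1]$ and $\mathbb E[zv\mid\mathcal F_1]$ differ from $z^\circ x^\circ$ and $z^\circ v^\circ$ by at most $C/m$. Since the first group is unused, every square-integrable function $\Phi$ of $(z,x,v)$ also satisfies
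$$
\big\|\mathbb E[\Phi\mid\mathcal F_1\vee\mathcal G_{j-1}]-\mathbb E[\Phi\mid\mathcal F_1]\big\|_2\le Cm^{-1}\|\Phi\|_2 .
$$
For $\mathcal F_1$-measurable variables, $\mathbb E_{j-1}$ equals conditional expectation given $\mathcal F_a$. Consequently, up to terms of $L^2$ norm $C/m$, the bounds (A.2) and (A.3) hold for $\mathbb E_{j-1}[zx]$ and $\mathbb E_{j-1}[zv]$, and $\mathbb E_{j-1}[z^2(x^2+v^2)]\le C$. Both claims now follow from (A.1), because $e_{j-1}$ is bounded and is measurable with respect to $\mathcal F_a\vee\mathcal G_{j-1}$. $\blacksquare$

**Lemma 2.** *If $\tau_0$ is small enough and $m\ge m_0$, then $h\sum_{j=1}^N\mathbb Ee_{j-1}^2\le C\varrho$.*

**Proof of Lemma 2.** Let $d_j=\beta_{jh}-\beta_{(j-1)h}$. The map $\Pi$ is a contraction that fixes $\beta_{jh}$, so
$$
e_j^2\le(e_{j-1}+d_j-\tau\xi_j)^2+C\mathbf 1_{\Omega_j}.
$$
We have $|\mathbb E[e_{j-1}d_j]|+\mathbb Ed_j^2\le Ch$. For large $m$, Lemma 1(a) gives
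$$
\mathbb E[e_{j-1}\xi_j]\ge(2K)^{-1}\mathbb Ee_{j-1}^2-Chs^2.
$$
Together with Lemma 1(b), this yields
$$
\mathbb Ee_j^2\le(1-\tau/K+C\tau^2)\,\mathbb Ee_{j-1}^2+C\{h+\tau^2s^2+P(\Omega_j)\}.
$$
Choose $\tau_0$ so that $C\tau\le(2K)^{-1}$. Summation over $j$ gives $\tau\sum_j\mathbb Ee_{j-1}^2\le C(1+\tau^2s^2/h)$. $\blacksquare$

**Proof of Theorem 1.** Lemmas 1 and 2 and (A.1) imply
$$
h^2\sum_j\mathbb E\xi_j^2\le Ch(s^2+\varrho)\le C\varrho^2,\qquad h\sum_j\mathbb E|b_j|\le C\varrho. \tag{A.4}
$$
Write $\widehat\beta_j-\widehat\beta_{j-1}=\tau\xi_j+p_j$ and $w_j=\sigma_{jh}^{-2}$. Lemma 1(a) gives the identity
$$
h\sum_je_{j-1}=\frac h\tau\sum_jw_{j-1}(\widehat\beta_j-\widehat\beta_{j-1})-\frac h\tau\sum_jw_{j-1}p_j
-h\sum_jw_{j-1}(\xi_j-\mathbb E_{j-1}\xi_j)-h\sum_jw_{j-1}b_j. \tag{A.5}
$$
The third sum is a martingale, so (A.4) bounds the last two terms by $C\varrho$ in $L^1$.

Consider the second term. On $\Omega_j$, we have $|p_j|\le C+\tau^2\xi_j^2$. Outside $\Omega_j$, the projection acts only if $|e_{j-1}|+\tau|\xi_j|>1$, and it moves its argument by at most $\tau|\xi_j|$. Thus,
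$$
|p_j|\le C\mathbf 1_{\Omega_j}+4\tau e_{j-1}^2|\xi_j|+2\tau^2\xi_j^2 .
$$
Lemmas 1(b) and 2 show that $(h/\tau)\sum_j\mathbb E|p_j|\le C\varrho$.

Consider the first term. By summation by parts, its sum equals
$$
w_N\widehat\beta_N-\sum_j\widehat\beta_{j-1}(w_j-w_{j-1})-\sum_j(\widehat\beta_j-\widehat\beta_{j-1})(w_j-w_{j-1}).
$$
Taylor's formula and Assumption 1 give $|\mathbb E_{j-1}(w_j-w_{j-1})|\le Ch$ and $\mathbb E(w_j-w_{j-1})^2\le Ch$. The first two expressions are therefore bounded in $L^2$. By the Cauchy–Schwarz inequality, the $L^1$ norm of the third is at most $C(1+\tau^2\sum_j\mathbb E\xi_j^2)^{1/2}$. After multiplication by $h/\tau$, (A.4) bounds all three by $C\varrho$.

Finally, the Itô representation of $\beta$ gives $\|h\sum_j\beta_{(j-1)h}-I\beta\|_2\le Ch$. Combining this with (A.5) proves the theorem. $\blacksquare$

### A.2 Proof of Theorem 2

The next lemma is a Gaussian form of the van Trees inequality (Gill and Levit, 1995). Integrals of absolutely continuous functions against $X_1$ are defined by integration by parts.

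**Lemma 3.** *Let $\beta=\beta_0+\bar\nu Z$, $X_2=X_{2,0}+\int\beta\,dX_1$, and $\beta_0,X_{2,0}\sim N(0,1)$, and let $\epsilon_{2,i}$ be i.i.d. $N(0,\eta^2)$. Suppose that $\beta_0,X_{2,0},Z,\epsilon_2$, and the continuous martingale $X_1$ are independent. Then $I\beta$ is conditionally Gaussian given $Y_2$ and the path $X_1$. For any piecewise linear continuous function $\varphi$ and any number $d$, both of which may depend on $X_1$, its conditional variance $\mathcal V$ satisfies $(\int_0^1\varphi)^2\le\mathcal V\,\mathcal E(\varphi,d)$, where*
$$
\mathcal E(\varphi,d)=\varphi(0)^2+d^2+\frac1{\bar\nu^2}\int_0^1\varphi'(t)^2dt+\frac1{\eta^2}\sum_{i=0}^m\Big(d+\int_0^{t_i}\varphi\,dX_1\Big)^2 .
$$
*If $\beta_0=X_{2,0}=0$, the same holds when $\varphi(0)=d=0$.*

**Proof of Lemma 3.** Given $X_1$, the error $I\beta-\mathbb E[I\beta\mid X_1,Y_2]$ is a linear functional of the Gaussian element $(\beta,X_{2,0},\epsilon_2)$, with variance $\mathcal V$. Add $\varphi$ to $\beta$, add $d$ to $X_{2,0}$, and subtract $d+\int_0^{t_i}\varphi\,dX_1$ from $\epsilon_{2,i}$. This shift leaves $Y_2$ unchanged and changes the functional by $\int\varphi$. Its squared Cameron–Martin norm is $\mathcal E(\varphi,d)$, so the Cauchy–Schwarz inequality gives the claim. $\blacksquare$

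**Proof of Theorem 2.** The upper bound follows from Theorem 1. For the lower bound, we take $X_1=B$, $q\equiv Q$, and i.i.d. standard Gaussian noise. It suffices to treat the two terms of $r_m$ separately.

*The term $(Q+A)^{1/2}m^{-1/4}$.* Assume that $S=Q\vee A>0$, and put $\delta=S^{1/2}m^{-1/4}/10$ and $\theta=10\delta\sqrt m$. Then $\delta\theta=S/10$. Let $H$ be the stationary solution of
$$
dH_t=dB_t-\theta\tanh(\theta H_t)\,dt .
$$
Its density is proportional to $\cosh^{-2}(\theta x)$, so $\mathbb EH_t^2=\pi^2/(12\theta^2)\le\theta^{-2}$. Consider the three models
$$
P_0:\ X_2=QW,\qquad P_1:\ X_2=\delta H+QW,\qquad P_2:\ X_2=\delta H_0+\delta B+QW .
$$
Their betas are $0$, $\delta$, and $\delta$. The models $P_0$ and $P_2$ have no drift, and $P_1$ has $|\alpha_t|\le S/10$.

Conditioning on $(B,W,H_0)$ shows that the Kullback–Leibler divergence between the laws of the data under $P_1$ and $P_0$ is at most $(m+1)\delta^2/(2\theta^2)\le1/100$. If $A\ge Q$, then $P_1\in\mathcal P(Q,A)$, and we compare $P_0$ with $P_1$.

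If $A<Q$, we compare $P_0$ with $P_2$. By Girsanov's theorem, the divergence between $P_1$ and $P_2$ is at most $(\delta\theta)^2/(2Q^2)=1/200$.

In both cases, Pinsker's inequality bounds the total variation distance of the compared laws by $0.13$. Every estimator thus has error at least $\delta/2$ with probability at least $0.4$ under one of them.

*The term $m^{-1/3}$.* Let $\beta=Z$ be independent of $(B,W)$, and let $\alpha=0$ and $X_{2,0}=0$. We reveal $B$ and $W$ to the statistician, so that Lemma 3 applies with $\bar\nu=\eta=1$.

Divide $[0,1]$ into intervals of length $h=1/\lceil m^{1/3}\rceil$. On each interval, let $\phi_1$ and $\phi_2$ be the tents of height one on its two halves, and put $a_l=\int\phi_l\,dB$. On this interval, set
$$
\varphi=\frac{|a_2|\phi_1+|a_1|\phi_2}{|a_1|+|a_2|}\,\mathbf 1_{\{a_1a_2<0\}} .
$$
The integral of $\varphi$ against $B$ over each interval is zero. Hence $\mathbb E(\int_0^t\varphi\,dB)^2\le2h$ for all $t$. Since $|\varphi'|\le4/h$, we obtain
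$$
\mathbb E\,\mathcal E(\varphi,0)\le16h^{-2}+2(m+1)h\le Ch^{-2}.
$$
By the law of large numbers, $\int\varphi\to1/8$ in probability. Lemma 3 now gives $P(\mathcal V\ge ch^2)\ge0.9$ for large $m$. By conditional normality, every estimator has error at least $c'h$ with probability at least $0.8$.

Finally, we stop $\beta$ when it reaches $\pm2$. The resulting model belongs to $\mathcal P(Q,0)$, and it differs from the preceding one on an event of probability less than $0.1$. This proves the bound in probability, and hence the bound in expectation. $\blacksquare$

### A.3 Proof of Theorem 3

All stochastic orders are uniform in $m$, $Q$, and the model. We use the notation of the pilot run, for which $h\asymp m^{-1/3}$ and $\varrho\le C(Q^2+h)$.

The difference between consecutive block averages of a price is its integral against a weight $\phi_j\in[0,1]$ supported in $[(j-1)h,(j+1)h]$. At most two weights are non-zero at any time, and they sum to one outside a set of length at most $3h$. In the filtration $\mathcal F_t\vee\sigma(\chi)$,
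$$
M_j=\int\phi_j\,\{(\beta_t-\widehat\beta_{j-1})\sigma_t\,dB_t+q_t\,dW_t\}
$$
is the terminal value of a continuous martingale. Its bracket satisfies $\int\phi_j^2q_t^2dt\le[M_j]\le C_1h$, where $C_1\ge1$.

Apart from jumps, $R_j-M_j$ consists of drift and noise terms with second moments at most $C\{h^2+(mh)^{-1}\}\le Ch^2$. Each jump affects at most two indices. Therefore,
$$
\sum_j\mathbb E\big[(R_j-M_j)^2\wedge h\big]\le Ch. \tag{A.6}
$$
Lemma 2 gives $\sum_j\mathbb EM_j^2\le C(Q^2+h)$, and hence $\mathbb E\widehat Q^2\le C(Q^2+h)$.

For the converse bound, put $U_j=(M_j^2\wedge h)/h$ and $U_j'=[M_j]/h$. Let $\mathbb E'$ denote expectation given $\mathcal F_{(j-1)h}\vee\sigma(\chi)$, and let $D$ be the event that the martingale reaches $\pm3\sqrt{C_1h}$. Optional stopping gives
$$
h\,\mathbb E'U_j'\le\mathbb E'[M_j^2\mathbf 1_{D^c}]+10C_1h\,\mathbb E'\mathbf 1_D .
$$
On $D^c$, we have $M_j^2\le9C_1hU_j$. After the level is reached, Chebyshev's inequality gives $U_j=1$ with conditional probability at least $3/4$. It follows that $\mathbb E'U_j\ge c_1\mathbb E'U_j'$ for some $c_1>0$.

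The bounded variable $T_j=c_1U_j'/2-U_j$ thus satisfies $\mathbb E'T_j\le-\mathbb E'U_j/2$ and $\mathbb E'T_j^2\le C\,\mathbb E'U_j$. Hence $\mathbb E'e^{\theta T_j}\le1$ for a small constant $\theta>0$. We apply Markov's inequality to the resulting supermartingales over even and odd $j$ separately, and obtain
$$
\sum_j[M_j]\le C\sum_j(M_j^2\wedge h)+O_P(h).
$$
With (A.6) and $\widehat Q^2\ge h$, this gives
$$
Q^2/K\le\int_0^1q_t^2dt\le2\sum_j[M_j]+Ch=O_P(\widehat Q^2).
$$

Both $\widehat Q^2/(Q^2+h)$ and its inverse are therefore $O_P(1)$. Fix $\varepsilon>0$. With probability at least $1-\varepsilon$, $\widehat k$ lies within a factor $C_\varepsilon$ of $\min\{\sqrt m/Q,m^{2/3}\}$. This range contains a bounded number of deterministic candidates, and Theorem 1 bounds the risk of each by $C_\varepsilon'r_m(Q)$. A union bound and Markov's inequality complete the proof. $\blacksquare$

### A.4 Proof of Theorem 4

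Constants may now also depend on $\sigma,\bar\nu,\eta$, and $\kappa$. Put
$$
\ell=(m\eta/\bar\nu)^{2/3},\qquad \zeta_j=\lambda\Delta_jX_1,\qquad \bar\sigma_j^2=m\int_{t_{j-1}}^{t_j}\sigma_t^2dt .
$$
The $\zeta_j$ are independent $N(0,\ell^{-3}\bar\sigma_j^2)$ variables. The real and imaginary parts of (3.2) are
$$
m\,u_j\Delta_jX_1=1-\mathbf Lf_j^R,\qquad \zeta_jf_j^R=\nabla f_j^I-\nabla f_{j-1}^I. \tag{A.7}
$$
Multiplying (3.2) by $\bar f_j$ and taking real parts gives
$$
|\nabla f_j|^2+|\nabla f_{j-1}|^2=2f_j^R-\mathbf L(|f|^2)_j,\qquad\text{and hence}\qquad \|\nabla f\|^2=\sum_jf_j^R. \tag{A.8}
$$

We write $a\preceq b$ if $a=O(m^\delta b)$ for every $\delta>0$. The symbol $\Theta$ denotes a non-negative random variable whose moments of each order are bounded for large $m$. If $\mathbb E|U|^4\le m^C$ and $\mathbb E|U|^2\preceq m^a$, then
$$
\mathbb E[\Theta|U|^2]\preceq m^a. \tag{A.9}
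$$
This follows by splitting at $\Theta=m^\delta$ and applying the Cauchy–Schwarz inequality to the upper part.

#### A.4.1 Properties of the weights

**Lemma 4.** *For large $m$, we have $\mathbb E\max_j|f_j|^4\le m^C$, and $\mathbb Ef_j$ is real and lies in $[0,C\ell^2]$. Moreover, $0<c_*<\infty$ and*
$$
F_m:=\frac1m\sum_j\mathbb Ef_j=\{1+o(1)\}\,c_*\ell^2\int_0^1\sigma_t^{-4/3}dt .
$$

**Proof of Lemma 4.** For $\varsigma\ge0$, consider the matrix $\varsigma+\mathbf L+\mathrm i\,\mathrm{diag}(\zeta)$. The real part of its quadratic form shows that a vector in its kernel is constant. Such a vector vanishes if $\zeta\ne0$, so the matrix is invertible a.s.

Let $f^\varsigma$ be the solution with right-hand side one, and put $F=\max_j|f_j^\varsigma|$ and $\zeta_*=\max_j|\zeta_j|$. As in (A.8), $\|\nabla f^\varsigma\|^2\le mF$. The equation at a site where $|\zeta_j|=\zeta_*$ gives
$$
F\le\frac{1+2\|\nabla f^\varsigma\|}{\zeta_*}+\sqrt m\,\|\nabla f^\varsigma\| .
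$$
Therefore $F\le Cm^2(1+\zeta_*^{-2})$, uniformly in $\varsigma$. For $m\ge9$, we have $\mathbb E\zeta_*^{-8}\le C\ell^{12}$, which proves the first claim.

Let a random walk with generator $-\mathbf L$ start at $j$, and let $O_T(l)$ be the time it spends at $l$ up to time $T$. For $\varsigma>0$, the Feynman–Kac formula gives
$$
f_j^\varsigma=\int_0^\infty e^{-\varsigma T}\,\mathbb E^{\rm walk}\exp\Big\{-\mathrm i\sum_l\zeta_lO_T(l)\Big\}\,dT .
$$
We take expectations over $\zeta$ and let $\varsigma\downarrow0$, using dominated convergence on the left and monotone convergence on the right. With $T=\ell^2s$, this yields
$$
\ell^{-2}\,\mathbb Ef_j=\int_0^\infty\mathbb E^{\rm walk}\exp\Big\{-\frac1{2\ell^3}\sum_l\bar\sigma_l^2\,O_{\ell^2s}(l)^2\Big\}\,ds. \tag{A.10}
$$
If $n_T$ is the number of visited sites, then $\sum_lO_T(l)^2\ge T^2/n_T$, and $\mathbb En_T\le C\sqrt T$ for $T\ge1$. Since $e^{-y}\le1/y$, the integrand in (A.10) is at most $1\wedge Cs^{-3/2}$. This proves the second claim.

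We use Lemma 6 of Kesten and Spitzer (1979): the numbers of visits $N_n(l)$ of an $n$-step simple random walk on $\mathbb Z$ satisfy $n^{-3/2}\sum_lN_n(l)^2\to\Lambda$ in law. Our walk has independent exponential holding times with mean $1/2$. Over its first $n$ holding periods, the occupation times differ from half the numbers of visits by errors whose squares sum to $O_P(n)$. It makes $2T\{1+o_P(1)\}$ steps by time $T$. By monotonicity in time, the walk on $\mathbb Z$ therefore satisfies
$$
T^{-3/2}\sum_lO_T(l)^2\to\Lambda/\sqrt2\quad\text{in law}.
$$

Let $t_j\to t\in(0,1)$. Up to time $\ell^2s$, the walk stays within $O_P(\ell)=o_P(m)$ sites of $j$. With probability tending to one it does not wrap around the cycle, and $\bar\sigma_l^2$ is close to $\sigma_t^2$ at all visited sites. By dominated convergence, (A.10) tends to
$$
\int_0^\infty\mathbb E\exp\{-2^{-3/2}\sigma_t^2\Lambda s^{3/2}\}\,ds=c_*\sigma_t^{-4/3}.
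$$
This limit is positive, and it is finite by the domination. Averaging over $j$ completes the proof. $\blacksquare$

**Lemma 5.** *Uniformly in $j$, we have*
$$
\mathbb E|f_j|^2\preceq\ell^4,\qquad \mathbb E|\mathbf Lf_j|^2\preceq\ell,\qquad \mathbb E|\nabla f_j|^2\preceq\ell^{7/3}.
$$

**Proof of Lemma 5.** Let $\mathcal A=\max_j\mathbb E|f_j|^2<\infty$. We sum the first identity in (A.8) against a tent of height one and half-width $2n<m/2$ centered at $j$. Lemma 4 gives
$$
\sum_{|l-j|\le n}\mathbb E|\nabla f_l|^2\le C(n\ell^2+\mathcal A/n). \tag{A.11}
$$

Next, take an arc of $\lceil\ell\rceil$ sites with last site $e$, and a tent $\phi$ of height one that vanishes at the ends of the arc. Let $S_l$ be the partial sums of $\phi_l\zeta_l$ along the arc. Summing (3.2) against $\phi$ and then summing by parts, we obtain
$$
\mathrm iS_ef_e=\sum_l\phi_l-\sum_l\nabla\phi_l\nabla f_l+\mathrm i\sum_{l<e}S_l\nabla f_l .
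$$
Call the arc good if $|S_e|\ge c/\ell$ and $\max_l|S_l|\le C/\ell$. Since $S_e$ is Gaussian with variance of order $\ell^{-2}$, the constants can be chosen so that this has probability at least $1/2$. On a good arc,
$$
|f_e|\le C\Big(\ell^2+\sum_{l\text{ in the arc}}|\nabla f_l|\Big).
$$

Disjoint arcs are good independently. Among $\lceil\log^2m\rceil$ consecutive arcs next to $j$, at least one is therefore good, except on an event of probability smaller than every power of $m$. By Lemma 4, that event contributes $o(1)$ to $\mathbb E|f_j|^2$. With $n_0=\lceil\ell\rceil\lceil\log^2m\rceil$ and $n\ge n_0$, the Cauchy–Schwarz inequality and (A.11) give
$$
\mathcal A\le C\ell^4+Cn_0(n\ell^2+\mathcal A/n).
$$
We take $n$ to be a large constant multiple of $n_0$ and absorb the last term. This proves $\mathcal A\preceq\ell^4$, and it shows that the sum in (A.11) is $\preceq\ell^3$.

The second bound follows from $\mathbf Lf_j=1-\mathrm i\zeta_jf_j$ and (A.9). Finally, $\nabla f_l-\nabla f_{l-1}=-\mathbf Lf_l$. Comparing $\nabla f_j$ with its $p=\lceil\ell^{2/3}\rceil$ successors gives
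$$
\mathbb E|\nabla f_j|^2\preceq\ell^3/p+p^2\ell\preceq\ell^{7/3}.\qquad\blacksquare
$$

By (A.8) and the two lemmas,
$$
\mathbb E\|\nabla f\|^2=mF_m\asymp m\ell^2,\qquad \mathbb E\|\mathbf Lf\|^2=o(mF_m),\qquad \mathbb Eu_j^2\preceq m^{-1/3}. \tag{A.12}
$$
Also, $m^{2/3}\,\bar\nu^2m^{-2}F_m$ converges to the limit stated in Theorem 4. It remains to prove upper and lower bounds of the form $\{1+o(1)\}\bar\nu^2m^{-2}F_m$.

#### A.4.2 The upper bound

Since $\beta$ is independent of $X_1$, integration by parts gives
$$
\Delta_jX_2=\beta_{t_{j-1}}\Delta_jX_1+\int_{t_{j-1}}^{t_j}(X_{1,t_j}-X_{1,t})\,d\beta_t+\Delta_jV,
$$
where integrals against $\beta$ are taken conditionally on the path $X_1$. Let $D_t=\nabla f_j^R/m$ on $(t_{j-1},t_j]$ for $j<m$, and let $D_t=0$ on the last interval. By (A.7) and summation by parts,
$$
\widetilde{I\beta}-I\beta=-\int_0^1D_t\nu_t\,dZ_t-\sum_{j=1}^{m-1}\nabla u_j\,\epsilon_{2,j}+T_1+T_2+T_3, \tag{A.13}
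$$
where
$$
\begin{aligned}
T_1&=\frac1m\sum_j\beta_{t_{j-1}}-I\beta+\sum_ju_j\Big\{\int_{t_{j-1}}^{t_j}(X_{1,t_j}-X_{1,t})\,d\beta_t+\Delta_jV\Big\},\\
T_2&=-\int_0^1D_t\,\mu_{\beta,t}\,dt,\\
T_3&=\frac{\nabla f_m^R}m\big\{(\widetilde\beta^{(0)}-\beta_0)-(\widetilde\beta^{(1)}-\beta_{t_{m-1}})\big\}+u_m(\widetilde Y_m-X_{2,1})-u_1(\widetilde Y_0-X_{2,0}).
\end{aligned}
$$
We show that each $\mathbb ET_i^2$ is $o(m^{-2/3})$, uniformly over $\mathcal S$.

Consider $T_1$. Conditioning on $X_1$ and using (A.9) and (A.12), we have
$$
\mathbb ET_1^2\preceq m^{-2}+m^{-4/3}+m^{-1/3-2\kappa}.
$$
This suffices because $\kappa>1/6$.

Consider $T_2$. We divide $[0,1]$ into intervals of length of order $m^{-1/6}$ with end points on the sampling grid, and freeze $\mu_\beta$ at their left ends. The integral of $D$ over each interval telescopes to $m^{-2}$ times a difference of two values of $f^R$. Also, $\mathbb E\int D_t^2dt\le Cm^{-2/3}$. By independence and Lemma 5,
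$$
\|T_2\|_2\preceq m^{1/6}m^{-2}\ell^2+m^{-1/12}m^{-1/3}\preceq m^{-5/12}.
$$

Consider $T_3$, and put $h=m^{-1/3}$ and $n=\lceil m^{2/3}\rceil$. In the first regression,
$$
Y_{2,i}=X_{2,0}+\beta_0X_{1,t_i}+H_i+\epsilon_{2,i},\qquad H_i=\int_0^{t_i}(X_{1,t_i}-X_{1,t})\,d\beta_t+V_{t_i}-V_0,
$$
and $\max_{i<n}\mathbb E[H_i^2\mid X_1]\le\Theta h^2$. The sample variance of the regressor, divided by $h$, is a Gaussian quadratic form whose $p$th eigenvalue is at least $c/p^2$ for $p<n$. Its inverse is thus of type $\Theta$. Since the noise autocovariances are summable, the least squares formulas give
$$
\mathbb E[(\widetilde\beta^{(0)}-\beta_0)^2\mid X_1]\le\Theta\{h+(nh)^{-1}\}\le\Theta h,\qquad
\mathbb E[(\widetilde Y_0-X_{2,0})^2\mid X_1]\le\Theta h^2 .
$$
The same bounds hold at the other end. By Lemma 5 and (A.9),
$$
\mathbb ET_3^2\preceq m^{-2}\ell^{7/3}h+m^{-1/3}h^2\preceq m^{-7/9}.
$$

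The two leading terms in (A.13) are uncorrelated. The first has second moment at most $\bar\nu^2m^{-3}\,\mathbb E\|\nabla f^R\|^2$. For the second, let $w_j=\nabla u_j$ for $1\le j<m$ and $w_j=0$ elsewhere on $\mathbb Z$. Its conditional variance is
$$
\|w\|^2\sum_lr(l)-\frac12\sum_lr(l)\,\|w_{\cdot+l}-w\|^2\le\eta^2\|w\|^2+C\|w\|\,\|\nabla w\|,
$$
where we used $\|w_{\cdot+l}-w\|^2\le\min(4\|w\|^2,\,l^2\|\nabla w\|^2)$ and the decay of $r(l)$. Moreover, $\|\nabla w\|^2\le\|\mathbf Lu\|^2+w_1^2+w_{m-1}^2$. By Lemma 5 and (A.12), the expectation of $\|w\|\,\|\nabla w\|$ is $o(m^{-2/3})$.

Finally, $\eta^2\|w\|^2\le\bar\nu^2m^{-3}\|\nabla f^I\|^2$. We conclude that
$$
\sup_{\mathcal S}\mathbb E(\widetilde{I\beta}-I\beta)^2\le\bar\nu^2m^{-3}\,\mathbb E\|\nabla f\|^2+o(m^{-2/3})=\{1+o(1)\}\,\bar\nu^2m^{-2}F_m. \tag{A.14}
$$

#### A.4.3 The lower bound

We use the Gaussian model of Lemma 3, which belongs to $\mathcal S$. Start with the periodic piecewise linear function that equals $f_j^R$ at the midpoint of $[t_{j-1},t_j]$. On each of these intervals, add a tent that vanishes at the end points, with its height chosen so that the resulting function $\varphi$ satisfies
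$$
\int_{t_{j-1}}^{t_j}\{\varphi(t)-f_j^R\}\,\sigma_t^2\,dt=0. \tag{A.15}
$$
The unweighted average of the initial function over the interval is $f_j^R-\mathbf Lf_j^R/8$. Hence the height of the tent is at most
$$
C\big\{|\mathbf Lf_j|+\omega_m(|\nabla f_j|+|\nabla f_{j-1}|)\big\},
$$
where $\omega_m\to0$ is the modulus of continuity of $\sigma^2$ at $1/m$. By (A.12),
$$
\mathbb E\int_0^1\varphi=F_m+O(\ell),\qquad
\mathbb E\int_0^1\varphi'^2=m\,\mathbb E\|\nabla f^R\|^2+o(m^2F_m). \tag{A.16}
$$

Choose $d=\nabla f_0^I/\lambda$, where the index $0$ is identified with $m$. The second identity in (A.7) telescopes and gives
$$
d+\int_0^{t_i}\varphi\,dX_1=\frac{\nabla f_i^I}\lambda+N_i,\qquad
N_i=\sum_{j\le i}\int_{t_{j-1}}^{t_j}(\varphi-f_j^R)\,dX_1 .
$$
The function $\varphi$ depends only on the increments $\Delta_jX_1$. Given these increments, (A.15) makes the summands of $N_i$ independent and centered, with variances at most $Cm^{-2}\int_{t_{j-1}}^{t_j}\varphi'^2$. Therefore,
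$$
\sum_i\mathbb EN_i^2\le Cm^{-1}\,\mathbb E\int_0^1\varphi'^2=o(m^2F_m).
$$
Lemma 5 gives $\mathbb E\varphi(0)^2\preceq\ell^4$ and $\mathbb Ed^2\preceq m\ell^{7/3}$, and both are $o(m^2F_m)$. Since $(\eta\lambda)^{-2}=m/\bar\nu^2$, we obtain
$$
\mathbb E\,\mathcal E(\varphi,d)=\frac m{\bar\nu^2}\,\mathbb E\big(\|\nabla f^R\|^2+\|\nabla f^I\|^2\big)+o(m^2F_m)=\{1+o(1)\}\,\frac{m^2F_m}{\bar\nu^2}.
$$
By Lemma 3, the Cauchy–Schwarz inequality, and (A.16), every estimator satisfies
$$
\mathbb E(\widehat I-I\beta)^2\ge\mathbb E\mathcal V\ge\frac{(\mathbb E\int\varphi)^2}{\mathbb E\,\mathcal E(\varphi,d)}=\{1+o(1)\}\,\bar\nu^2m^{-2}F_m .
$$
Together with (A.14) and Lemma 4, this proves Theorem 4. $\blacksquare$
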